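# Simultaneous Null Controllability of Time-Fractional Schrödinger Equations with Random Diffusivity: Müntz and Lacunarity Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one deterministic control, bounded in time, brings the Schrödinger equation of Caputo order $\alpha\in(0,1)$ to zero at a given time for almost every value of a nonzero random diffusivity. The control acts on a subset $G_0$ of positive measure of a bounded Lipschitz, locally star-shaped domain. For a nonzero datum, it is known that the law must be carried by a countable set $S$ of atoms. We show that $S$ can be infinite, and we find two sharp thresholds. If the datum vanishes outside $G_0$, a control exists if and only if $\sum_{\xi\in S}|\xi|^{-1/(2-\alpha)}<\infty$. For any other datum, $S$ must be a finite union of lacunary sequences. Conversely, for open $G_0$ and compactly supported controls, one control serves all of such a set $S$ as soon as each value in $S$ can be controlled separately. For the heat equation, the criterion is $\sum_{\xi\in S}1/\xi<\infty$ for every nonzero datum, and we compute the minimal control time for bounded families of data depending on $\xi$.

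## 1. Introduction

Replacing the time derivative in the Schrödinger equation by a Caputo derivative gives a model of quantum evolution with memory [4]. If the diffusivity is uncertain, the control has to be chosen without knowing its value. We consider

$$
\begin{cases}\partial^\alpha_{0,t}y-\mathrm i\xi\Delta y=\mathbf 1_{G_0}u&\text{in }(0,T)\times G,\\ y=0&\text{on }(0,T)\times\partial G,\\ y(0,\cdot)=y_0&\text{in }G.\end{cases}\tag{1.1}
$$

Here $\partial^\alpha_{0,t}$ is the Caputo derivative of order $\alpha\in(0,1)$, $\xi\in\mathbb R\setminus\{0\}$ and $y_0\in L^2(G)$. Throughout the paper, $G\subset\mathbb R^d$ is a bounded Lipschitz, locally star-shaped domain, and $G_0\subset G$ has positive measure. A *control* is an element of $L^\infty(0,T;L^2(G_0))$. It is *bounded* if it lies in $L^\infty((0,T)\times G_0)$. It is *compactly supported* if it vanishes outside $(0,T)\times K$ for some compact $K\subset G_0$.

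When $\xi$ is random, one would like a control, independent of $\xi$, that gives $y(T)=0$ almost surely. Bárcena-Petisco, Chorfi, Et-tahri and Maniar [1, Theorem 3.1] proved that, for $y_0\ne0$, a bounded control achieves $y(T)=0$ for at most countably many $\xi$. They then turned to the control of the expectation. For the classical Schrödinger equation, the corresponding set is finite [2, Theorem 4.4].

We determine which sets $S\subset\mathbb R\setminus\{0\}$ can be served by one control. The answer involves a Müntz condition and a lacunarity condition:

$$
\sum_{\xi\in S}|\xi|^{-1/(2-\alpha)}<\infty,\tag{M}
$$

$$
\inf_{\xi\in S}|\xi|>0\quad\text{and}\quad\sup_{R>0}\#\{\xi\in S:R\le|\xi|\le2R\}<\infty.\tag{L}
$$

Condition (L) says that $S$ is a finite union of sequences whose moduli grow at least geometrically. It implies (M). For $y_0\neq0$ and any $T>0$, we prove the following.

- If $y_0$ vanishes outside $G_0$, one control serves all $\xi\in S$ if and only if (M) holds (Theorems 3.1 and 4.1).
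- If $y_0$ does not vanish outside $G_0$, then (L) is necessary (Theorem 3.1).
- For open $G_0$ and compactly supported controls, (L) and controllability of $y_0$ for each $\xi\in S$ separately imply that one control serves all of $S$ (Theorem 5.1). Under (L), such a control exists in particular for every finite sum of eigenfunctions.

Corollary 5.5 restates these results for an arbitrary law with $\mathbb P(\xi=0)=0$. As an example, let $N$ be a Poisson variable and $\xi=(N+1)^s$ with $s>0$. A nonzero datum supported in $G_0$ can be brought to zero almost surely exactly when $s>2-\alpha$. If $|G\setminus G_0|>0$, no $s$ works for the ground state. For $\xi=2^N$, the ground state can be brought to zero almost surely from every nonempty open set.

The method also applies to the heat equation

$$
\partial_ty-\xi\Delta y=\mathbf 1_{G_0}u,\qquad \xi>0,\tag{1.2}
$$

with the same boundary and initial conditions. There the criterion is $\sum_{\xi\in S}1/\xi<\infty$, for every nonzero datum. For bounded families of data depending on $\xi$, a minimal time appears (Theorem 4.2).

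The control problem is an interpolation problem for an entire function with values in $L^2(G_0)$, whose $n$-th Fourier coefficient is prescribed at the points $\mathrm i\xi\lambda_n$. These points may coincide or cluster, and in dimension $d\ge2$ they can be too numerous for a scalar moment method. We solve the problem on each dyadic block of eigenvalues by a $\bar\partial$-estimate, which needs no separation of the points. We then join the blocks by a spectral inequality. For data not supported in $G_0$, we add a second iteration, over dyadic blocks of diffusivities. It separates the diffusivities by polynomials in $\Delta$, which preserve the support of the control.

Section 2 collects the tools. Section 3 contains the necessary conditions, and Sections 4 and 5 prove sufficiency. Section 6 lists open questions.

### State of the art on simultaneous controllability

Averaged controllability was introduced in [5] and developed for random PDEs in [6, 7, 2]. Its relation to simultaneous controllability is studied in [8]. For ensemble controllability of parabolic equations, an approximate notion, see [9]. Finitely many heat equations with one distributed control are covered by the Kalman condition of [10]. Minimal times governed by a condensation index were found in [11]. We know of no earlier necessary and sufficient condition for exact null control of infinitely many diffusivities from an arbitrary region, even for (1.2).

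Fractional systems cannot be brought to permanent rest [12], so we only prescribe $y(T)$. Even for one diffusivity, the Caputo heat equation has data that cannot be brought to zero when an open set is left uncontrolled [3]. This is why Theorem 5.1 carries a hypothesis on the datum. The paper [3] also refutes an estimate quoted in the proof of [1, Proposition 5.2]. We do not use that proposition or its consequences.

The exponent $1/(2-\alpha)$ is known from scalar closure theorems for Mittag–Leffler systems on the half-line [14, 15], and Lemma 2.2 is a variant of Dzhrbashyan's Paley–Wiener theorems [13]. Interpolation through singular weights goes back to Hörmander and Bombieri [16, 17]. Our iteration over eigenvalue blocks follows the idea of Lebeau and Robbiano [18], with decreasing weights in place of successive time intervals.

### Notational setting

Let $A=-\Delta$ with Dirichlet conditions. Its eigenvalues are $0<\lambda_0\le\lambda_1\le\cdots$, with orthonormal eigenfunctions $e_n$. The projection onto the modes with $\lambda_n\le\Lambda$ is $\mathcal P_\Lambda$. We set $\Lambda_j=2^j\lambda_0$, and $Q_j$ is the projection onto the modes with $\Lambda_j\le\lambda_n<\Lambda_{j+1}$. Functions on $G_0$ are extended by zero. For an $L^2(G)$-valued function $F$, we write $F^{(n)}=\langle F,e_n\rangle$.

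We treat both equations as $\partial^\alpha_{0,t}y+\zeta Ay=\mathbf 1_{G_0}u$ with $\zeta\in Z$, and we assume $S\neq\emptyset$.

- For (1.1), $\alpha<1$, $Z=\mathrm iS$ and $\theta_0=\pi/2$.
- For (1.2), $\alpha=1$, $Z=S\subset(0,\infty)$ and $\theta_0=0$.

Put
$$\Sigma_\theta=\{z\ne0:|\arg z|<\theta\},\qquad\Theta=\pi-\frac{\alpha\pi}2,\qquad\gamma=\frac1{2-\alpha}=\frac\pi{2\Theta}.$$
Fix $\rho\in(1/2,\gamma)$ and angles $\theta_0<\theta_1<\theta_2<\Theta$ with $\theta_2>\pi-\alpha\pi$. All powers are principal. Integrals over planar sets are taken with respect to area.

## 2. Miscellanea on Mittag–Leffler transforms and interpolation

### 2.1. The Mittag–Leffler transform

**Definition 2.1.** A datum $y_0$ is *$S$-null controllable* at time $T$ if there is one control for which $y(T)=0$ for every $\xi\in S$.

With $E_{\alpha,\beta}(z)=\sum_{k\ge0} z^k/\Gamma(\alpha k+\beta)$, define the entire functions
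$$\mathsf E(z)=E_{\alpha,1}(-zT^\alpha),\qquad \mathcal Iu(z)=\int_0^Tt^{\alpha-1}E_{\alpha,\alpha}(-zt^\alpha)\,u(T-t)\,dt.$$
Duhamel's formula [1, Section 2.2] reads
$$\langle y(T),e_n\rangle=(\mathsf Ey_0+\mathcal Iu)^{(n)}(\zeta\lambda_n).\tag{2.1}$$
We write $F\equiv_Z\widetilde F$ if $F^{(n)}(\zeta\lambda_n)=\widetilde F^{(n)}(\zeta\lambda_n)$ for all $\zeta\in Z$ and all $n$. Thus $S$-null controllability means that $\mathcal Iu\equiv_Z-\mathsf Ey_0$ for some control $u$.

For $\alpha<1$ and $\alpha\pi/2<\nu<\alpha\pi$, we have as $|w|\to\infty$ [20, Theorems 1.3 and 1.4]
$$E_{\alpha,\beta}(w)=\tfrac1\alpha w^{(1-\beta)/\alpha}e^{w^{1/\alpha}}\mathbf 1_{\{|\arg w|\le\nu\}}-\frac1{\Gamma(\beta-\alpha)w}+O(|w|^{-2}).\tag{2.2}$$
So $\mathsf E$ and $\mathcal Iu$ grow at most polynomially on $\Sigma_\Theta$. For $\alpha=1$ they are bounded there.

If $\alpha<1$ and $\theta<\Theta$, then $|E_{\alpha,\alpha}(-w)|\le C(1+|w|)^{-2}$ on $\overline{\Sigma_\theta}$, because $1/\Gamma(0)=0$. Hence
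$$\sup_{\overline{\Sigma_\theta}}\|z\,\mathcal Iu(z)\|<\infty,\qquad z\mathsf E(z)\to\frac{T^{-\alpha}}{\Gamma(1-\alpha)}\neq0\quad\text{as }z\to\infty\text{ in }\overline{\Sigma_\theta}.\tag{2.3}$$

Set $q(z)=0$ on $\overline{\Sigma_\Theta}$ and $q(z)=T\operatorname{Re}(-z)^{1/\alpha}$ elsewhere. This function is continuous and nonnegative.

**Lemma 2.2.** *Let $U$ be entire with values in a Banach space $\mathcal B$, and let $\|U(z)\|\le Ce^{q(z)}/(1+|z|)$. Suppose that on each ray $z=re^{\pm\mathrm i\Theta}$, $r\ge1$, the function $U$ is the sum of an integrable function and a $C^1$ function $H$ with $\|H\|+r\|\partial_rH\|\le C/r$. Then $U=\mathcal Iu$ for some $u\in L^\infty(0,T;\mathcal B)$.*

*Proof.* Let $\mathcal L_R$ be the part of the positively oriented boundary of $\Sigma_\Theta$ that lies in $|z|\le R$. On it, $(-z)^{1/\alpha}$ is purely imaginary. For $t>0$ put
$$f_R(t)=-\frac1{2\pi\mathrm i}\int_{\mathcal L_R}e^{-t(-z)^{1/\alpha}}U(z)\,dz.$$

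Let $t\le T$ and $R_t=\max(1,t^{-\alpha})$. For $R\le R_t$, replacing the exponential by $1$ changes the integral by $O(tR^{1/\alpha})=O(1)$. Also $\int_{\mathcal L_R}U\,dz=O(1)$, by deformation to the arc $|z|=R$ in $\Sigma_\Theta$. For $R'>R\ge R_t$, integration by parts gives
$$\int_R^{R'}e^{\pm\mathrm itr^{1/\alpha}}H\,dr=O(t^{-1}R^{-1/\alpha}).$$
So $f_R$ is uniformly bounded on $(0,T]$ and converges pointwise there as $R\to\infty$.

For $t>T$, deform $\mathcal L_R$ to the arc outside $\Sigma_\Theta$. This gives
$$\|f_R(t)\|\le C\int_{-\alpha\pi/2}^{\alpha\pi/2}e^{-(t-T)R^{1/\alpha}\cos(\theta/\alpha)}\,d\theta,$$
which is bounded and tends to zero. Thus $f_R$ converges boundedly to a function $f$ that vanishes for $t>T$.

For $x>0$, the kernel $t^{\alpha-1}E_{\alpha,\alpha}(-xt^\alpha)$ is integrable on $(0,\infty)$. Its Laplace transform is $1/(p^\alpha+x)$ for $\operatorname{Re}p\ge0$. Therefore
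$$\int_0^\infty t^{\alpha-1}E_{\alpha,\alpha}(-xt^\alpha)f_R(t)\,dt=\frac1{2\pi\mathrm i}\int_{\mathcal L_R}\frac{U(z)}{z-x}\,dz\longrightarrow U(x).$$
With $u(t)=f(T-t)$ we get $\mathcal Iu=U$ on $(0,\infty)$, hence everywhere. ∎

### 2.2. A weighted $\bar\partial$-estimate

Assume (M), and let $a=\min_{\zeta\in Z}|\zeta|>0$. Set $\ell(z)=\operatorname{Re}z^\rho$ on $\overline{\Sigma_\Theta}$ and $\ell(z)=c_\rho\operatorname{Re}(-z)^\rho$ elsewhere, where $c_\rho>0$ makes $\ell$ continuous. Then $\ell(z)$ is comparable to $|z|^\rho$.

On $\Sigma_\Theta$ define
$$g(z)=\sum_{\zeta\in Z}\log\left|\frac{z^\gamma+\overline{\zeta^\gamma}}{z^\gamma-\zeta^\gamma}\right|,\qquad b(z)=\sum_{\zeta\in Z}\min\left\{\operatorname{Re}\frac{z^\gamma}{|\zeta|^\gamma},\ \operatorname{Re}\frac{|\zeta|^\gamma}{z^\gamma}\right\}.$$
Both functions are nonnegative and superharmonic on $\Sigma_\Theta$. We extend them by zero. Let
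$$D=\{z\in\Sigma_{\theta_2}:|z|>a/4\},\qquad D'=\{z\in\Sigma_{\theta_1}:|z|>a/2\}.$$
There is a constant $C_0$ such that
$$g(z/s)\le C_0\,b(z)\qquad\text{for }z\in\Sigma_\Theta\setminus D',\ 1\le s\le2.\tag{2.4}$$
Indeed, for $w=z^\gamma$ and $w'=(s\zeta)^\gamma$ we have $|w-w'|\ge c\max(|w|,|w'|)$. The term of index $\zeta$ in $g(z/s)$ is then
$$\frac12\log\Big(1+\frac{4\operatorname{Re}w\,\operatorname{Re}w'}{|w-w'|^2}\Big)\le C\cos(\gamma\arg z)\min\Big(\frac{|w|}{|w'|},\frac{|w'|}{|w|}\Big).$$

Put
$$B_j(z)=C_0\sum_{i\ge j}b(z/\Lambda_i).$$
Since $\sum_{i,\zeta}(\Lambda_i|\zeta|)^{-\gamma}<\infty$, on $\Sigma_\Theta$ we have
$$B_0(z)=\mu(|z|)\operatorname{Re}z^\gamma,\quad\text{with }\mu\text{ bounded, nonincreasing and tending to }0.\tag{2.5}$$

**Lemma 2.3.** *There are constants $C,N$ with the following property. Let $v\ge0$ be superharmonic on $\Sigma_\Theta$ and zero elsewhere, with $v\le B_0$ on $\Sigma_\Theta\setminus\Sigma_{\theta_1}$. Let $0\le L\le4$ and $\phi=q-v-L\ell$. Let $f$ take values in a separable Hilbert space, with $\int_{\mathbb C}\|f\|^2e^{-2\phi}<\infty$. Then $\bar\partial\psi=f$ has a solution with*
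$$\int_{\mathbb C}\|\psi\|^2e^{-2\phi}(1+|z|)^{-2N}\le C\int_{\mathbb C}\|f\|^2e^{-2\phi}.$$

*Proof.* The function $\phi$ is subharmonic off the rays $\arg z=\pm\Theta$ and continuous at their nonzero points. Near such a point $z_0$,
$$\phi\ge\phi_0:=q-\mu(|z_0|/2)\,\mathbf 1_{\Sigma_\Theta}\operatorname{Re}z^\gamma-L\ell,$$
with equality at $z_0$. The function $\phi_0$ is continuous and harmonic on both sides of the ray. Its Laplacian is the jump of the normal derivative, a measure on the ray with density at least
$$\tfrac T\alpha r^{1/\alpha-1}-\gamma\mu(|z_0|/2)\,r^{\gamma-1}-Cr^{\rho-1}.$$
Since $\rho<\gamma\le1/\alpha$ and $\mu\to0$, this is positive near $z_0$ when $|z_0|$ exceeds some $R_*$. Otherwise it is at least $-C_1r^{\rho-1}$. The constants $R_*$ and $C_1$ do not depend on $v$ or $L$.

Let $\Phi$ be the logarithmic potential whose Laplacian has density $C_1r^{\rho-1}\mathbf 1_{\{r\le2R_*\}}$ on the two rays. It is continuous, and $-C\le\Phi\le C\log(2+|z|)$. By comparison with $\phi_0+\Phi$, the function $\phi+\Phi$ satisfies the local sub-mean inequality at each $z_0$. So it is subharmonic on $\mathbb C\setminus\{0\}$. It is bounded above near $0$, so it extends subharmonically to $\mathbb C$.

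Hörmander's theorem [16, Theorem 4.4.2] states that, for subharmonic $\varphi$, the equation $\bar\partial\psi=f$ has a solution with $\int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}$. Apply it to each coordinate of $f$ with $\varphi=2(\phi+\Phi)$. ∎

We also need a pointwise bound for smooth $\psi$:
$$\|\psi(z)\|\le Ce^{q(z)-\ell(z)/2}\Big[\Big(\int_{\mathbb C}\|\psi\|^2e^{2\ell-2q}(1+|\cdot|)^{-2N}\Big)^{1/2}+\sup_{\mathbb C}\|\bar\partial\psi\|e^{\ell-q}\Big].\tag{2.6}$$
Indeed, on the disc of radius $\delta$ about $z$, the Cauchy–Pompeiu formula gives $\|\psi(z)\|\le C\delta^{-1}\|\psi\|_{L^2}+C\delta\|\bar\partial\psi\|_{L^\infty}$. Take $\delta=(1+|z|)^{-1/\alpha}$. Then $q$ and $\ell$ vary by $O(1)$ on the disc, and $e^{-\ell/2}$ absorbs the powers of $1+|z|$.

### 2.3. Control of the low modes

Let $G_1\subset G$ have positive measure. The spectral inequality of [19], in the form recorded in [1, Lemma 5.4], gives
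$$\|v\|\le Ce^{C\sqrt\Lambda}\|v\|_{L^2(G_1)}\qquad\text{for }v\in\operatorname{ran}\mathcal P_\Lambda.$$
Let $\chi_0\ge0$ be bounded, zero outside $G_0$, and at least $1$ on a set of positive measure. With $P=Q_0+\dots+Q_j$, define
$$\mathcal R_j=\chi_0\,(P\chi_0P)^{-1}Q_j,$$
where the inverse is taken on $\operatorname{ran}P$. The Gaussian bound on the heat kernel gives $\|v\|_{L^\infty}\le C\Lambda^{d/4}\|v\|$ on $\operatorname{ran}\mathcal P_\Lambda$. Hence, for some $K_0$,
$$Q_j\mathcal R_j=Q_j,\qquad Q_i\mathcal R_j=0\ \ (i<j),\qquad\|\mathcal R_j\|_{L^2\to L^\infty}\le e^{K_02^{j/2}}.\tag{2.7}$$

We will twice use the following fact about nonnegative numbers, which follows by induction:
$$a_k\le\varepsilon_k\Big(1+\sum_{j<k}a_j\Big)\ \text{ for all }k\quad\Longrightarrow\quad1+\sum_ka_k\le\prod_k(1+\varepsilon_k).\tag{2.8}$$

## 3. Lack of simultaneous null controllability

**Theorem 3.1.** *Let $y_0\in L^2(G)\setminus\{0\}$ be $S$-null controllable for (1.1) or (1.2). Then (M) holds. For (1.1), if $\mathbf 1_{G\setminus G_0}y_0\ne0$, then (L) holds.*

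*Proof.* Let $F=\mathsf Ey_0+\mathcal Iu$, so that $F\equiv_Z0$.

**Step 1.** Choose $n$ with $\langle y_0,e_n\rangle\ne0$. As in [1, Lemma 3.4], $F^{(n)}$ is not identically zero. Indeed, up to sign its $k$-th Taylor coefficient is
$$\frac{T^{\alpha k}\langle y_0,e_n\rangle}{\Gamma(\alpha k+1)}+O\Big(\frac{T^{\alpha k}}{\Gamma(\alpha k+\alpha+1)}\Big),$$
which is nonzero for large $k$. So bounded subsets of $Z$ are finite.

For large $m$, the function $(1+z)^{-m}F^{(n)}(z)$ is bounded on $\Sigma_\Theta$. The map $w=z^\gamma$ sends this sector onto the right half-plane. The zeros $w=(\zeta\lambda_n)^\gamma$ therefore satisfy the Blaschke condition $\sum\operatorname{Re}w/(1+|w|^2)<\infty$. They lie in $|\arg w|\le\gamma\theta_0<\pi/2$, so (M) follows.

**Step 2.** Let $\alpha<1$ and suppose that (L) fails. By (M), there are $R_k\to\infty$ such that $\#\{\xi\in S:R_k\le|\xi|\le2R_k\}\to\infty$. By (2.3), the functions $H_k(z)=R_kzF(R_kz)$ are uniformly bounded on $\Sigma_{\theta_1}$ with values in $L^2(G)$.

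For each fixed $n$, the number of zeros of $H_k^{(n)}$ in the compact set $\pm\mathrm i[\lambda_n,2\lambda_n]\subset\Sigma_{\theta_1}$ tends to infinity. By the theorems of Montel and Hurwitz, $H_k^{(n)}\to0$ locally uniformly. Thus $H_k(1)\to0$ weakly in $L^2(G)$. But $\mathcal Iu$ vanishes outside $G_0$, so
$$\mathbf 1_{G\setminus G_0}H_k(1)=R_k\mathsf E(R_k)\,\mathbf 1_{G\setminus G_0}y_0\longrightarrow\frac{T^{-\alpha}}{\Gamma(1-\alpha)}\mathbf 1_{G\setminus G_0}y_0.$$
Hence $\mathbf 1_{G\setminus G_0}y_0=0$. ∎

## 4. Simultaneous null controllability under the Müntz condition

**Theorem 4.1.** *Let $\alpha\in(0,1)$, $T>0$, and let $y_0\in L^2(G)\setminus\{0\}$ vanish outside $G_0$. Then $y_0$ is $S$-null controllable for (1.1) if and only if (M) holds. If $y_0\in L^\infty(G)$, the control can be taken bounded.*

For $S\subset(0,\infty)$ with $\sum_{\xi\in S}1/\xi<\infty$, define the condensation index
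$$c(S)=\limsup_{\xi\in S,\ \xi\to\infty}\ \frac1\xi\sum_{\xi'\in S\setminus\{\xi\}}\log\frac{\xi+\xi'}{|\xi-\xi'|}\in[0,\infty],$$
with $c(S)=0$ if $S$ is finite.

**Theorem 4.2.** *Consider the heat equation (1.2), with $S\subset(0,\infty)$ and $T>0$.*

1. *A datum $y_0\in L^2(G)\setminus\{0\}$ is $S$-null controllable if and only if $\sum_{\xi\in S}1/\xi<\infty$. The control can be taken bounded.*
2. *Assume that this sum is finite. If $T>c(S)/\lambda_0$, then for every bounded family $(y_0^\xi)_{\xi\in S}$ in $L^2(G)$, one bounded control brings each $y_0^\xi$ to zero under the diffusivity $\xi$. If $T<c(S)/\lambda_0$, there is a bounded family for which no control does so.*

Both theorems rest on the following interpolation result.

**Proposition 4.3.** *Assume (M). Let $h:\Lambda_0D\to L^2(G)$ be holomorphic, with $\int_{\Lambda_0D}\|h\|^2e^{2B_0+6\ell}<\infty$. Then $\mathcal Iu\equiv_Zh$ for some bounded control $u$.*

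*Proof.* Set $D_j=\Lambda_jD$, $L_j=1+1/(j+1)$ and
$$|f|_j^2=\int_{D_j}\|f\|^2e^{2B_j+2L_j\ell}.$$

**Step 1. One block.** Let $h_j:D_j\to\operatorname{ran}Q_j$ be holomorphic, with $|h_j|_j<\infty$. We construct an entire $U_j:\mathbb C\to\operatorname{ran}Q_j$ such that $U_j^{(n)}=h_j^{(n)}$ on $\lambda_nZ$ whenever $\Lambda_j\le\lambda_n<\Lambda_{j+1}$, and
$$\int_{\mathbb C}\|U_j\|^2e^{2(B_{j+1}+L_j\ell-q)}(1+|z|)^{-2N}\le C|h_j|_j^2,\tag{4.1}$$
with $C$ independent of $j$.

Take a smooth $\chi:\mathbb C\to[0,1]$ with bounded gradient, equal to $1$ on $D'$ and supported in $D$. Put $\chi_j=\chi(\cdot/\Lambda_j)$. For $n$ in the block, let
$$v=g(\cdot/\lambda_n)+B_{j+1}.$$
By (2.4), $v\le B_j\le B_0$ outside $\Lambda_jD'$, and in particular on the support of $\bar\partial\chi_j$. Lemma 2.3 gives $\psi_n$ with $\bar\partial\psi_n=h_j^{(n)}\bar\partial\chi_j$ and
$$\int_{\mathbb C}|\psi_n|^2e^{2(v+L_j\ell-q)}(1+|z|)^{-2N}\le C|h_j^{(n)}|_j^2.$$
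Near a point $\zeta\lambda_n\in\Lambda_jD'$, the function $\psi_n$ is holomorphic and $e^{2v}\ge c|z-\zeta\lambda_n|^{-2}$. Hence $\psi_n(\zeta\lambda_n)=0$. Define $U_j^{(n)}=\chi_jh_j^{(n)}-\psi_n$. Since $v\ge B_{j+1}$, summation over $n$ gives (4.1).

**Step 2. Joining the blocks.** Use the operators $\mathcal R_j$ associated with the function $\mathbf 1_{G_0}$. Define recursively, on $D_k$,
$$h_k=Q_k\Big(h-\sum_{j<k}\mathcal R_jU_j\Big),$$
and let $U_k$ be given by Step 1. Put $a_k=e^{K_02^{k/2}}|h_k|_k$.

For $j<k$ we have $B_k\le B_{j+1}$ and $L_j-L_k\ge(k+1)^{-2}$. Also $q=0$ on $D_k$. So (2.7) and (4.1) give
$$|\mathcal R_jU_j|_k\le Ca_j\sup_{D_k}(1+|z|)^Ne^{-\ell(z)/(k+1)^2}.$$
The hypothesis on $h$ gives $|h|_k\le C\sup_{D_k}e^{-\ell}$. Thus the assumption of (2.8) holds with
$$\varepsilon_k=Ce^{K_02^{k/2}}\sup_{D_k}(1+|z|)^Ne^{-\ell(z)/(k+1)^2}.$$
On $D_k$ we have $\ell(z)\ge c|z|^\rho\ge c'2^{\rho k}$. Since $\rho>1/2$, the series $\sum\varepsilon_k$ converges. Hence $\sum a_k<\infty$.

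**Step 3. The control.** By (2.6), (2.7) and (4.1), the series $U=\sum_j\mathcal R_jU_j$ defines an entire function with values in $L^\infty(G_0)$, and $\|U\|_{L^\infty}\le Ce^{q-\ell/2}$. Lemma 2.2, with $H=0$, gives $U=\mathcal Iu$ for a bounded control $u$. By (2.7), $Q_k(U-h)=U_k-h_k$ on $D_k$. Therefore $U\equiv_Zh$. ∎

For $\alpha<1$, the function $\mathsf E$ decays too slowly for Proposition 4.3 to apply directly. The next result removes its algebraic tail.

**Proposition 4.4.** *Assume $\alpha<1$ and (M). Let $Y$ be a separable Hilbert space continuously embedded in $L^2(G_0)$. Let $V:\Sigma_{\theta_3}\to Y$ be bounded and holomorphic, where $\Theta<\theta_3<\pi$. Then $\mathcal I(u_1+u_2)\equiv_Z\mathsf EV$ for some $u_1\in L^\infty(0,T;Y)$ and some bounded control $u_2$.*

*Proof.* Choose three smooth cutoffs:

- $\chi_1$ is radial, vanishes near $0$, and equals $1$ for $|z|\ge a\lambda_0/4$;
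- $\chi_2$ depends on $|\arg z|$, vanishes near $[0,\theta_2]$, and equals $1$ near $[\Theta,\pi]$;
- $\chi_3$ depends on $|\arg z|$, equals $1$ near $[0,\Theta]$, and vanishes near $[\theta_3,\pi]$.

Define a smooth function on $\mathbb C$ by
$$H=\chi_1\chi_3\Big(\mathsf E-\tfrac1\alpha\chi_2\,e^{T(-z)^{1/\alpha}}\Big)V.$$
Where $|\arg z|\ge\theta_2$ and $\chi_2\ne1$, we have $\operatorname{Re}(-z)^{1/\alpha}\le-c|z|^{1/\alpha}$. So (2.2), with $\nu=\pi-\theta_2$, gives $\|H\|\le C/(1+|z|)$. On the support of $\bar\partial\chi_3$ we have $q\ge c|z|^{1/\alpha}$, and $\bar\partial\chi_1$ has compact support. Together these facts give
$$\|\bar\partial H\|\le Ce^{q-c|z|^{1/\alpha}}.$$

Since $B_0+4\ell=O(1+|z|)$ and $1/\alpha>1$, Lemma 2.3 applies with $v=B_0$, $L=4$ and $f=\bar\partial H$. Let $\psi$ be the solution. Then $H-\psi$ is entire, and $\|\psi\|\le Ce^{q-\ell/2}$ by (2.6).

For large $|z|$, the function $H$ is holomorphic in a conic neighbourhood of the rays $\arg z=\pm\Theta$. Cauchy's estimate gives $\partial_rH=O(r^{-2})$ on these rays. By Lemma 2.2, $H-\psi=\mathcal Iu_1$ with $u_1\in L^\infty(0,T;Y)$.

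On $\Lambda_0D$ we have $H=\mathsf EV$. There $\psi=\mathsf EV-\mathcal Iu_1$ is holomorphic, and by Lemma 2.3 it satisfies the hypothesis of Proposition 4.3. That proposition provides $u_2$. ∎

*Proof of Theorem 4.1.* Necessity is Theorem 3.1. For sufficiency, apply Proposition 4.4 with $Y=\mathbb Cy_0$ and $V=-y_0$. ∎

*Proof of Theorem 4.2.* By (2.5), $B_0+3\ell=o(|z|)$. Since $\theta_2<\pi/2$, Proposition 4.3 applies to every holomorphic $h$ with $\|h(z)\|\le Ce^{-\delta\operatorname{Re}z}$ for some $\delta>0$. The choice $h=-e^{-Tz}y_0$, together with Theorem 3.1, proves the first assertion.

For the second, let
$$b_\xi(z)=\prod_{\xi'\in S\setminus\{\xi\}}\frac{\xi'-z}{\xi'+z}.$$
Then $|b_\xi|\le1$ on the right half-plane, and $c(S)=\limsup\xi^{-1}\log|b_\xi(\xi)|^{-1}$. If $T\lambda_0>c(S)$, choose $\delta>0$ with $(T-\delta)\lambda_0>c(S)$ and put
$$h(z)=-e^{-\delta z}\sum_{\xi\in S}\frac{b_\xi(zA^{-1})}{b_\xi(\xi)}\,e^{-(T-\delta)\xi A}y_0^\xi.$$
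The terms of the sum are $O(e^{-\delta'\xi})$ for some $\delta'>0$, uniformly for $\operatorname{Re}z>0$. So Proposition 4.3 applies. Since $h^{(n)}(\xi\lambda_n)=-e^{-T\xi\lambda_n}\langle y_0^\xi,e_n\rangle$, the resulting control brings every $y_0^\xi$ to zero.

Conversely, suppose that every bounded family can be brought to zero. The pairs formed by such a family and a null control for it make up a closed subspace of $\ell^\infty(S;L^2(G))\times L^\infty(0,T;L^2(G_0))$. By the open mapping theorem, families of norm one have null controls of uniformly bounded norm.

Take the family equal to $e_0$ at $\xi$ and to zero elsewhere. The function $z\mapsto(\mathcal Iu)^{(0)}(\lambda_0z)$ is bounded on the right half-plane, uniformly in $\xi$. It vanishes on $S\setminus\{\xi\}$ and equals $-e^{-T\lambda_0\xi}$ at $\xi$. Dividing by $b_\xi$ gives $e^{-T\lambda_0\xi}\le C|b_\xi(\xi)|$. Hence $c(S)\le T\lambda_0$. ∎

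## 5. Simultaneous null controllability under the lacunarity condition

In this section $\alpha\in(0,1)$ and $G_0$ is open.

**Theorem 5.1.** *There is $\kappa=\kappa(G,G_0,\alpha)>0$ with the following property. Let $S$ satisfy (L), and let $y_0\in L^2(G)$ satisfy one of these conditions.*

*(a) For each sign that occurs in $S$, there are a real $\xi_0$ of that sign, a time $T_0>0$ and a compactly supported control that brings $y_0$ to zero at time $T_0$ under the diffusivity $\xi_0$.*

*(b) The datum belongs to the space $\mathcal A$ defined by $\|y\|_{\mathcal A}^2=\sum_ne^{2\kappa\sqrt{\lambda_n}}|\langle y,e_n\rangle|^2<\infty$.*

*Then $y_0$ is $S$-null controllable for (1.1) at every time $T>0$, by a compactly supported control. This control can be taken bounded in case (b), and also in case (a) if $y_0\in L^\infty(G)$.*

By Proposition 4.4, a datum $y$ can be controlled once we have a bounded holomorphic $V\equiv_Zy$ whose values are supported in $G_0$. We build $V$ in three lemmas.

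A *Gevrey function* will mean a compactly supported function of Gevrey order $5/4$. Take the function $\chi_0$ of Section 2.3 to be a Gevrey function supported in $G_0$. For a compact $K\subset G_0$ containing its support, set
$$Y=\{v\in H^d(\mathbb R^d):\operatorname{supp}v\subset K\}\subset L^\infty,$$
$$X=\Big\{v\in Y:\|v\|_X=\sup_{m\ge0}\frac{\|\Delta^mv\|_Y}{(m!)^3}<\infty\Big\}.$$
Let $O$ be open, let $\chi$ be a Gevrey function supported in $K\cap O$, and let $w$ be harmonic on $(-\delta,\delta)\times O$. Then
$$\|\chi w(0,\cdot)\|_X+\|\chi\nabla_xw(0,\cdot)\|_X\le C\|w\|_{L^2((-\delta,\delta)\times O)}.\tag{5.1}$$
Indeed, interior estimates for harmonic functions and the Leibniz rule bound the derivatives of order $k$ of these products by $C^{k+1}(k!)^{5/4}\|w\|_{L^2}$. Moreover $C^m((2m+d)!)^{5/4}=O((m!)^3)$.

Apply (5.1) to $w(s,\cdot)=\cosh(s\sqrt A)v$, where $v$ is a finite sum of eigenfunctions. After increasing $K_0$, we get
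$$\|\mathcal R_j\|_{L^2\to X}\le e^{K_02^{j/2}}.$$

Fix $\varepsilon_0\in(0,1/2)$ with $\pi/2+\varepsilon_0<\theta_1<\Theta-\varepsilon_0$ and $\rho(\Theta+2\varepsilon_0)<\pi/2$. Let $\mathcal O=\{\zeta/|\zeta|:\zeta\in Z\}\subset\{\pm\mathrm i\}$. For $0<\varepsilon\le\varepsilon_0$ put
$$\mathcal C=\{\eta:\tfrac12<|\eta|<4,\ |\arg(\eta/\omega)|<\varepsilon\text{ for some }\omega\in\mathcal O\},\qquad\varpi(z)=\frac{e^{-|z|^{-1/2}}}{1+|z|}.$$
The *trace* of a holomorphic function $W:\Sigma_{\Theta+\varepsilon}\times\mathcal C\to X$ is the family of numbers $W^{(n)}(\eta\lambda_n,\eta)$. We say that the trace is $y(\eta)\in L^2(G)$ if these numbers are the Fourier coefficients of $y(\eta)$. We call $W$ a *profile* if
$$\|W\|_*=\sup_{z,\eta}\frac{\|W(z,\eta)\|_X}{\varpi(z)}<\infty.$$
Profiles form a Banach space.

**Lemma 5.2.** *There is $\kappa$, independent of $S$, $K$ and $\varepsilon$, such that the following hold.*

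1. *Every bounded holomorphic $y:\mathcal C\to\mathcal A$ is the trace of a profile of norm at most $C\sup\|y\|_{\mathcal A}$.*
2. *Every holomorphic $J:\Sigma_{\Theta+\varepsilon}\times\mathcal C\to X$ with $zJ$ bounded has the same trace as a profile of norm at most $C\sup\|zJ\|_X$.*

*Both profiles depend linearly on the data.*

*Proof.* For the first assertion, assume $\sup\|y\|_{\mathcal A}\le1$. For $M\ge1$ let
$$m_j(z)=\exp\big(-M2^{j/2}(z/\Lambda_j)^\rho-z^{-\rho}\big).$$
Define $v_k(\eta)\in\operatorname{ran}Q_k$ recursively, and then $W$, by
$$v_k=m_k(\eta A)^{-1}Q_k\Big(y-\sum_{j<k}m_j(\eta A)\mathcal R_jv_j\Big),\qquad W(z,\eta)=\sum_jm_j(z)\mathcal R_jv_j(\eta).$$
For $\Lambda_k\le\lambda<\Lambda_{k+1}$ and $j<k$, we have $|m_k(\eta\lambda)|^{-1}\le Ce^{CM2^{k/2}}$ and
$$\left|\frac{m_j(\eta\lambda)}{m_k(\eta\lambda)}\right|=\exp\Big(-M2^{k/2}\big(2^{(k-j)(\rho-1/2)}-1\big)\operatorname{Re}(\eta\lambda/\Lambda_k)^\rho\Big)\le e^{-cM2^{k/2}}.$$
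Choose $M$ with $cM\ge K_0+2$, and then $\kappa$ with $\kappa\sqrt{\lambda_0}\ge K_0+2+CM$. The numbers $a_k=e^{(K_0+1)2^{k/2}}\|v_k(\eta)\|$ satisfy the assumption of (2.8) with $\varepsilon_k=Ce^{-2^{k/2}}$.

Since $|m_j(z)|\le C2^j\varpi(z)$ on $\Sigma_{\Theta+\varepsilon_0}$, the series for $W$ converges in the profile norm. By (2.7), its trace is $y$.

For the second assertion, let $\vartheta(z)=c\int_0^ze^{-s^\rho-s^{-\rho}}ds$, normalized by $\vartheta(+\infty)=1$. On $\Sigma_{\Theta+\varepsilon_0}$,
$$|\vartheta(z)|\le C|z|\varpi(z),\qquad|1-\vartheta(z)|\le Ce^{-c|z|^\rho}.$$
So $\vartheta J$ is a profile. By Weyl's law, $\sum_ne^{2\kappa\sqrt{\lambda_n}-c\lambda_n^\rho}<\infty$. Hence the trace of $(1-\vartheta)J$ is a holomorphic function $\mathcal C\to\mathcal A$, bounded by $C\sup\|zJ\|_X$. Apply the first assertion to it and add the two profiles. ∎

The next lemma turns a control for one diffusivity into a profile. Its main point is that a slightly larger support allows a sector slightly wider than $\Sigma_\Theta$.

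**Lemma 5.3.** *Under hypothesis (a), there are $K$, $\varepsilon$, a number $R>0$ and a Gevrey function $\chi$ supported in $K$, such that the constant function $y=y_0-\chi(I-\mathcal P_R)y_0$ is the trace of a profile.*

*Proof.* Let $K_1\subset G_0$ be a nonempty compact set containing the spatial supports of the one or two given controls. Choose $d_0>0$ and a Gevrey function $\chi$, supported in $G_0$ and equal to $1$ within distance $2d_0$ of $K_1$. Let $K=\operatorname{supp}\chi\cup\operatorname{supp}\chi_0$.

We work on the component of $\mathcal C$ around one direction $\omega\in\mathcal O$. If there are two directions, we use the same $\varepsilon$ and $R$ for both. The number $\varepsilon$ is fixed in Step 2.

**Step 1. A resolvent representation.** Let $u$ be the given control for $\mathrm i\xi_0=|\xi_0|\omega$. With $\mathsf E$ and $\mathcal I$ taken at time $T_0$, put
$$F(z)=-\frac{\mathcal Iu(|\xi_0|z)}{\mathsf E(|\xi_0|z)}.$$
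Take $R\ge1$ large and different from every $\lambda_n$. By (2.3), $F$ is holomorphic and bounded on $\{|z|\ge R,\ |\arg z|\le\Theta-\varepsilon\}$, with values in $L^2(K_1)$. Let $\mathcal L$ be the positively oriented boundary of this region. By (2.1), $F^{(n)}(\omega\lambda_n)=\langle y_0,e_n\rangle$ for $\lambda_n>R$.

For $z\in\mathcal L$ let $w_z=(z-\omega A)^{-1}F(z)$. The residue theorem, applied to each coefficient, gives
$$e^{-\tau(\omega A)^\rho}(I-\mathcal P_R)y_0=\frac1{2\pi\mathrm i}\int_{\mathcal L}e^{-\tau z^\rho}w_z\,dz\qquad(\tau>0).\tag{5.2}$$

We estimate $w_z$ away from $K_1$ by the usual argument of Agmon and Combes–Thomas. On the two rays of $\mathcal L$, the number $\lambda=z/\omega$ makes an angle of at least $\theta_1-\pi/2$ with the positive axis. Let $\varphi=\delta|z|^{1/2}\operatorname{dist}(\cdot,K_1)$, and test $(\lambda+\Delta)w_z=F(z)/\omega$ against $e^{2\varphi}w_z$. This gives
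$$c\big(|z|\|e^\varphi w_z\|^2+\|e^\varphi\nabla w_z\|^2\big)\le2\delta|z|^{1/2}\|e^\varphi w_z\|\|e^\varphi\nabla w_z\|+\|F(z)\|\|e^\varphi w_z\|,$$
where $c$ depends only on $\theta_1$. With $\delta=c/2$, it follows that $\|e^\varphi w_z\|$ is bounded. On $O=\{x\in G:\operatorname{dist}(x,K_1)>d_0\}$ we therefore have
$$\|w_z\|_{L^2(O)}\le Ce^{-\delta d_0|z|^{1/2}}.$$
This also holds on the arc of $\mathcal L$, which is compact and avoids the spectrum of $\omega A$.

Since $(1-\chi)F=0$, we have
$$(1-\chi)w_z=(z-\omega A)^{-1}f_z,\qquad f_z=-\omega\,(2\nabla\chi\cdot\nabla w_z+w_z\Delta\chi).$$
The function $\cosh(s\sqrt\lambda)\,w_z(x)$ is harmonic on $\mathbb R\times O$. Applying (5.1) on $|s|<\delta d_0/2$ gives
$$\|f_z\|_X\le Ce^{-2c_0|z|^{1/2}},\qquad c_0=\delta d_0/4.\tag{5.3}$$
The exponent $c_0$ does not depend on $\varepsilon$ or $R$. Multiply (5.2) by $1-\chi$ and let $\tau\to0$. We obtain
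$$y-\mathcal P_Ry_0=\frac1{2\pi\mathrm i}\int_{\mathcal L}(z-\omega A)^{-1}f_z\,dz.\tag{5.4}$$

**Step 2. Widening the sector.** Let $\sigma(s)=s^\rho+s^{-\rho}$ and $c_1=\cos(\rho\pi/2)-\cos(\rho\theta_1)>0$. For $z\in\mathcal L$ define
$$m_z(s)=\exp\Big(-\frac\kappa{c_1}|z|^{1/2}\big[\sigma(s/|z|)-\sigma(z/|z|)\big]\Big),$$
so that $m_z(z)=1$. Let $z$ lie on a ray of $\mathcal L$ and put $r=|s|/|z|$. The real part of the bracket is
$$(r^\rho+r^{-\rho})\cos(\rho\arg s)-2\cos(\rho(\Theta-\varepsilon)).$$
For $s\in\Sigma_{\Theta+2\varepsilon}$ this is at least $-6\varepsilon$. For $s=\omega\lambda_n$ it is at least $c_1(r^\rho+r^{-\rho})\ge c_1r^{1/2}$.

Now fix $\varepsilon\le\varepsilon_0$ with $6\varepsilon\kappa/c_1\le c_0$. Then
$$|m_z(s)|\le Ce^{c_0|z|^{1/2}}\ \text{ on }\Sigma_{\Theta+2\varepsilon},\qquad|m_z(\omega\lambda_n)|\le Ce^{-\kappa\sqrt{\lambda_n}}.\tag{5.5}$$
These bounds extend to the arc of $\mathcal L$, because there $m_z$ differs by a bounded factor from its value at an endpoint. Define
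$$W(s)=\frac1{2\pi\mathrm i}\int_{\mathcal L}\frac{1-m_z(s)}{z-s}\,f_z\,dz.$$
The quotient is holomorphic in $s\in\Sigma_{\Theta+2\varepsilon}$, and its modulus is at most $Ce^{c_0|z|^{1/2}}/(1+|s|)$. This follows from (5.5) when $|s-z|\ge\varepsilon|z|$, and from the maximum principle otherwise. By (5.3), $W$ is holomorphic on $\Sigma_{\Theta+2\varepsilon}$ and $\|W(s)\|_X\le C/(1+|s|)$.

By (5.4), the numbers $\langle y,e_n\rangle-W^{(n)}(\omega\lambda_n)$ are the coefficients of
$$y'=\mathcal P_Ry_0+\frac1{2\pi\mathrm i}\int_{\mathcal L}m_z(\omega A)(z-\omega A)^{-1}f_z\,dz.$$
By (5.3) and (5.5), $y'\in\mathcal A$. The function $J(z,\eta)=W(\omega z/\eta)$ is holomorphic for $z\in\Sigma_{\Theta+\varepsilon}$, has $zJ$ bounded, and has trace $y-y'$. Apply Lemma 5.2 to $y'$ and to $J$, and add the profiles. ∎

**Lemma 5.4.** *Assume (L), and let $y\in L^2(G)$ be the constant trace of a profile $W^0$. Then there is a bounded holomorphic $V:\Sigma_{\Theta+\varepsilon}\to Y$ with $V\equiv_Zy$.*

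*Proof.* **Step 1. Interpolation polynomials.** By (L), there are radii $r_k\in[2^k,\frac32 2^k]$ with $\big||\zeta|-r_k\big|\ge c2^k$ for all $\zeta\in Z$. We let $k$ run over the integers $k\ge k_0$, where $r_{k_0}<a$. Condition (L) also gives
$$\sum_{\zeta\in Z,\ |\zeta|<r}|\zeta|^s\le C_sr^s\qquad(r,s>0).\tag{5.6}$$
Let $\mathcal L_k\subset\mathcal C$ be the positively oriented boundary of
$$\{\eta:r_k<2^k|\eta|<r_{k+1},\ |\arg(\eta/\omega)|<\varepsilon/2\text{ for some }\omega\in\mathcal O\}.$$
On it, $1\le|\eta|\le3$. For an integer $M\ge4$, define
$$p_k(x)=\prod_{\zeta\in Z,\ |\zeta|<r_{k+M}}(1-2^{-k}\zeta x),\qquad\Pi_k(x,\eta)=\frac{1-p_k(x)/p_k(1/\eta)}{\eta(\eta x-1)}.$$
The Hermite kernel $\Pi_k$ is a polynomial in $x$.

On $\mathcal L_k$ we have $|p_k(1/\eta)|\ge c$, uniformly in $k$ and $M$. To see this, split the factors into three groups:

- those with $2^{-k}|\zeta|\ge6$ have modulus at least $1$;
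- those with $2^{-k}|\zeta|\le1/2$ have a product bounded below, by (5.6);
- the others are boundedly many, and each is bounded below by the choice of $\mathcal L_k$.

By (5.6) again, $|p_k(x)|\le C$ for $|x|\le2^{1-M}$. Hence
$$|\Pi_k(x,\eta)|\le C\qquad(|x|\le2^{1-M},\ \eta\in\mathcal L_k),\tag{5.7}$$
with $C$ independent of $k$ and $M$.

Let $\varsigma=\sum_{|\zeta|<r_{k+M}}(2^{-k}|\zeta|)^{1/6}$, so that $\varsigma\le C_M$. By subadditivity of the sixth root, the coefficient of $x^m$ in $p_k$ has modulus at most $(\varsigma^m/m!)^6$. The coefficient of $x^m$ in $\Pi_k(\cdot,\eta)$ then has modulus at most
$$C\sum_{i>m}(\varsigma^i/i!)^6\le C_M^{m+1}/(m!)^6.$$
By the definition of $X$,
$$\|\Pi_k(A/z,\eta)\|_{X\to Y}\le\sum_m\frac{C_M^{m+1}}{(m!)^3|z|^m}\le C'_M\exp\big(C'_M|z|^{-1/3}\big).\tag{5.8}$$

**Step 2. The form of $V$.** Let $\mathbf W=(W_k)_{k\ge k_0}$ be a bounded sequence of profiles, with $\|\mathbf W\|=\sup_k\|W_k\|_*$. Put
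$$V(z)=\sum_kV_k(2^{-k}z),\qquad V_k(z)=\frac1{2\pi\mathrm i}\int_{\mathcal L_k}\Pi_k(A/z,\eta)W_k(z,\eta)\,d\eta.$$
By (5.8) and the definition of $\varpi$, we have $\|V_k(z)\|_Y\le C''_M\|\mathbf W\|\min(|z|,1/|z|)$. So $V$ is bounded and holomorphic on $\Sigma_{\Theta+\varepsilon}$.

Let $\zeta\in Z$ with $r_l<|\zeta|<r_{l+1}$, and put $\eta'=2^{-l}\zeta\in\mathcal C$. Elements of $X$ are smooth and compactly supported in $G$, so $A$ acts on their $n$-th coefficient as $\lambda_n$. Therefore
$$V^{(n)}(\zeta\lambda_n)=\sum_k\frac1{2\pi\mathrm i}\int_{\mathcal L_k}\Pi_k(2^k/\zeta,\eta)\,W_k^{(n)}(2^{-k}\zeta\lambda_n,\eta)\,d\eta.$$
For $k>l-M$ we have $p_k(2^k/\zeta)=0$, and so
$$\Pi_k(2^k/\zeta,\eta)=\frac{2^{-k}\zeta}{\eta(\eta-2^{-k}\zeta)}.$$
By Cauchy's formula, the only such $k$ that contributes is $k=l$. We obtain
$$V^{(n)}(\zeta\lambda_n)=(W_l+J_l)^{(n)}(\eta'\lambda_n,\eta'),\tag{5.9}$$
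where, for all $(z,\eta')\in\Sigma_{\Theta+\varepsilon}\times\mathcal C$,
$$J_l(z,\eta')=\sum_{k\le l-M}\frac1{2\pi\mathrm i}\int_{\mathcal L_k}\Pi_k(2^{k-l}/\eta',\eta)\,W_k(2^{l-k}z,\eta)\,d\eta.$$

**Step 3. Removing the error.** By (5.7) and $\varpi(z)\le1/|z|$,
$$\|zJ_l(z,\eta')\|_X\le C2^{-M}\|\mathbf W\|,$$
with $C$ independent of $l$ and $M$. Let $(\mathcal T\mathbf W)_l$ be the profile with the same trace as $J_l$ given by Lemma 5.2. Then $\mathcal T$ is a linear operator on bounded sequences of profiles, of norm at most $C2^{-M}$.

Fix $M$ so that this norm is less than $1$, and solve $(I+\mathcal T)\mathbf W=(W^0,W^0,\dots)$. Then (5.9) gives $V^{(n)}(\zeta\lambda_n)=\langle y,e_n\rangle$ for all $\zeta$ and $n$. ∎

*Proof of Theorem 5.1.* In case (b), let $y=y_0$, $K=\operatorname{supp}\chi_0$ and $\varepsilon=\varepsilon_0$. Then $y$ is the trace of a profile, by Lemma 5.2. In case (a), take $y$, $K$ and $\varepsilon$ from Lemma 5.3.

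In both cases Lemma 5.4 gives $V\equiv_Zy$. Since (L) implies (M), we can apply Proposition 4.4 to $-V$, with $K$ in place of $G_0$. This yields a bounded control, supported in $K$, that brings $y$ to zero for all $\xi\in S$.

In case (a), the remainder $y_0-y=\chi(I-\mathcal P_R)y_0$ is supported in $K$, and it is bounded if $y_0$ is. If it is nonzero, apply Theorem 4.1 to it with $K$ in place of $G_0$, and add the two controls. ∎

We can now describe almost sure null controllability for every law without an atom at zero.

**Corollary 5.5.** *Let $\alpha\in(0,1)$, $T>0$, $G_0$ be open and $y_0\in L^2(G)\setminus\{0\}$. Let $\xi$ be a real random variable with $\mathbb P(\xi=0)=0$, and let $S$ be the set of its atoms. There is a deterministic compactly supported control for which the solution of (1.1) satisfies $y(T)=0$ almost surely if and only if $\mathbb P(\xi\in S)=1$ and one of the following holds.*

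1. *The datum $y_0$ has compact support in $G_0$, and $S$ satisfies (M).*
2. *The set $S$ satisfies (L), and for each single value in $S$ some compactly supported control brings $y_0$ to zero at time $T$.*

*Proof.* Suppose that such a control exists, supported in a compact $K\subset G_0$ of positive measure. The set of nonzero diffusivities that it serves has probability one, so it contains $S$. Apply Theorem 3.1 to this set, with $K$ in place of $G_0$. It satisfies (M), so it is countable and $\mathbb P(\xi\in S)=1$. It also satisfies (L) unless $y_0$ is supported in $K$. This proves necessity.

Sufficiency follows in the first case from Theorem 4.1, applied on the support of $y_0$. In the second case it follows from Theorem 5.1. ∎

## 6. Conclusion

Memory allows one control to bring infinitely many Schrödinger equations to zero at once, which is impossible for $\alpha=1$. The reason is that for $\alpha<1$ the points $\mathrm i\xi\lambda_n$ lie inside the sector $\Sigma_\Theta$, while for $\alpha=1$ they lie on its boundary. The opening of this sector gives the exponent in (M). Memory also produces the tail $\mathsf E(z)\sim c/z$, which forces (L) when the datum is not supported in the control region. The heat equation has no such tail, and (M) alone decides.

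Three questions remain open.

- We have not shown that Theorem 5.1 holds when $G_0$ is only measurable, or when the separate controls act up to the boundary of $G_0$.
- Our thresholds concern controls that are bounded in time. Some such restriction is needed. If $y_0$ is supported in $G_0$, the singular input $u(t)=-y_0t^{-\alpha}/\Gamma(1-\alpha)$ gives $\mathsf Ey_0+\mathcal Iu=0$ identically. We do not know what replaces (L) for inputs in $L^p(0,T;L^2(G_0))$ with $1/\alpha<p<\infty$.
- The second assertion of Theorem 4.2 does not decide the case $T=c(S)/\lambda_0$.
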